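# Dynamic Pricing with Few Exploration Prices: A Staircase of Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces one of $N$ known demand curves. She may offer the $N$ candidate optimal prices and $k$ exploration prices fixed in advance. We determine the factor by which this restriction can increase the optimal regret. Over a horizon $T$, the factor is $\Theta(\sqrt T)$ for every $k\le N-2$ and drops to $\Theta(\log T)$ at $k=N-1$. It then descends a staircase $(\log T)^{1/m+o(1)}$, $m=1,2,\dots$, on which each step takes exactly $N(N-1)$ further prices. A constant factor requires order $\log\log T$ prices, and that many suffice. The same law governs bounded regret, with $\sqrt T$ replaced by the inverse separation of the demand curves. Exploration prices chosen by Chernoff distance are, in the worst case, no better than none.

## I. Introduction

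A seller who is unsure of the demand curve learns from the prices she offers. The price that earns the most need not teach the most. It can therefore pay to offer a price that is optimal under none of the candidate curves. We ask how many such prices the seller needs.

### A. Exploration Prices as Additional Arms

Tehrani, Zhai and Zhao [1] treat pricing under $N$ candidate demand models as a bandit whose arms are the $N$ optimal prices. Their likelihood ratio test (LRT) policy offers the optimal price of the most likely model. Its regret is bounded when every optimal price separates every pair of models. Their XLRT and EXLRT policies add an exploration price for each pair of models, chosen to maximize the Chernoff distance. The benefit is shown by simulation for $N=2$.

This leaves open how far the approach can be improved by choosing better exploration prices, or more of them. We answer by comparing the best policy that uses $k$ exploration prices with the best policy that may use every price.

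### B. Main Results

Let $G_k$ be the worst-case ratio of these two regrets. Let $\delta\ge0$ be the separation of the models at nearly optimal prices, and put
$$H=\min\{1/\delta,\sqrt T\},\qquad L=\log H,\qquad k_m=N-1+(m-1)N(N-1).$$
The case $T=\infty$ is the bounded-regret setting of [1]. The case $\delta=0$ assumes no separation at all. For every fixed $N$ we prove the following.

| Exploration prices $k$ | Ratio $G_k$ |
|---|---|
| $0\le k\le N-2$ | $\Theta(H)$ |
| $k=k_m$ | $\Theta(L^{1/m})$ |
| $k=k_{m+1}-1$ | $\Theta((L/\log L)^{1/m})$ |
| $k=o(\log L)$ | unbounded |
| $k\ge N^2\log L$ | $O(1)$ |

Since $G_k$ is nonincreasing in $k$, this determines the exponent of $L$ for every $k\ge N-1$. For $N=2$ it gives the exact order for every $k$. At $k=0,1,2,3,4,\dots$ the orders are
$$H,\quad L,\quad L/\log L,\quad \sqrt L,\quad \sqrt{L/\log L},\quad\dots$$

The staircase arises because the right exploration price depends on the seller's confidence. As the evidence for a model grows, she can move to prices that are cheaper under that model and costlier under its rivals. A tree of $N-1$ prices supplies the first level of confidence for all models. Each later level needs a new price for every ordered pair of models.

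We also give a pair of concave revenue curves with optimal regret $O(\log\log(1/\delta))$, for which any $k$ exploration prices leave regret $\Omega((\log(1/\delta))^{1/(k+1)})$.

### C. Related Work

Harrison, Keskin and Zeevi [2] obtained bounded regret for two demand models in a Bayesian setting. Agrawal, Teneketzis and Anantharam [3] and Graves and Lai [4] found the optimal coefficient of $\log T$ for dependent arms. That coefficient is zero under the assumption of [1]. Bounded regret was studied by Bubeck, Perchet and Rigollet [5], Lattimore and Munos [6], and Tirinzoni, Lazaric and Restelli [7], with lower bounds for particular structures. Our $\Omega(1/\delta)$ estimates are two-point bounds of the kind in [5], [6], and Theorem 4 is an upper bound of a familiar type. Wagenmaker and Foster [8] study non-asymptotic instance optimality. Slivkins, Xu and Zuo [9] characterize when the greedy policy has sublinear regret. These works take the set of arms as given.

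The closest work on restricted experimentation limits switching. Cheung, Simchi-Levi and Wang [10] obtain iterated-logarithmic regret with a bounded number of price changes and finitely many demand curves. Simchi-Levi and Xu [11] find a staircase in the minimax regret of bandits with a switching budget. We allow unlimited switching, limit the number of distinct prices, and compare with the optimum for the same family of curves. We know of no earlier bounds for this comparison.

We borrow three ideas. Experimenting according to the most likely hypothesis is due to Chernoff [12]. Our schedules resemble the teaching sequences of Goldman and Kearns [13]. Geometric grids appear, on the time axis, in the batched bandits of Perchet et al. [14].

## II. Problem Statement

Fix $N\ge2$ and $\kappa\in(0,1/4]$. A *family* consists of continuous nonincreasing demand curves $\rho_0,\dots,\rho_{N-1}:[l,u]\to[\kappa,1-\kappa]$, where $0<l<u\le1$. Under model $i$, a customer offered price $p$ buys with probability $\rho_i(p)$, independently of the past. Let $p_i^*$ maximize $r_i(p)=p\rho_i(p)$, and let $P^*=\{p_0^*,\dots,p_{N-1}^*\}$. Write
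$$g_i(p)=r_i(p_i^*)-r_i(p),\qquad d_{ih}(p)=|\rho_i(p)-\rho_h(p)|.$$
Both quantities lie in $[0,1]$.

Over a horizon $T\le\infty$, the regret of a possibly randomized policy under model $i$ is $\Delta_i=\mathbb E_i\sum_{t=1}^Tg_i(p_t)$. Let $R(A)$ be the infimum of $\max_i\Delta_i$ over policies that use only prices in $A$. Define
$$R_*=R([l,u]),\qquad R_k=\inf_{|X|\le k}R(P^*\cup X).$$
The set $X$ and the policy may depend on the family and on $T$.

A family has *margin* $\delta\ge0$ if
$$\min_i g_i(p)\le\delta\quad\Longrightarrow\quad d_{jh}(p)\ge\delta\ \text{ for all }j\ne h.$$
Every family has margin $0$. When the optimal prices are unique, compactness shows that the assumption of [1] is equivalent to having a positive margin. Set
$$G_k=\sup\frac{R_k}{1+R_*},$$
where the supremum is over families with margin $\delta$.

Throughout, $H$ is finite and sufficiently large. The letters $c,C$ denote positive constants depending only on $N$ and $\kappa$.

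**Theorem 1.** *As $H\to\infty$, the following hold.*

1. *$G_k=\Theta(H)$ for $0\le k\le N-2$.*
2. *For each fixed $m\ge1$, $G_{k_m}=\Theta(L^{1/m})$ and $G_{k_{m+1}-1}=\Theta((L/\log L)^{1/m})$.*
3. *$G_k\le C$ if $k\ge N^2\log L$, and $G_k\to\infty$ if $k=o(\log L)$.*

The lower bounds are proved in Section IV and the upper bounds in Section V.

## III. The Likelihood Ratio Approach

We first reduce the problem to a deterministic one. A *schedule* for model $i$ is a sequence of prices $\sigma=(\sigma_t)_{t\le T}$. Its *information* against model $h$ and its *cost* are
$$x_h(t)=\sum_{s<t}d_{ih}(\sigma_s)^2,\qquad J_i(\sigma)=\sum_{t=1}^T\sum_{h=0}^{N-1}e^{-x_h(t)}g_h(\sigma_t).$$
Note that $x_i\equiv0$. Let $V_i(A)$ be the infimum of $J_i$ over schedules with entries in $A$, and let $V(A)=\max_iV_i(A)$. Any longer sequence described below is cut off after $T$ entries.

Since $z\le2(1-e^{-z})$ on $[0,1]$, telescoping gives
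$$\sum_{t\ge t_0}e^{-x_h(t)}d_{ih}(\sigma_t)^2\le2e^{-x_h(t_0)}.\tag{1}$$
We will often use the following consequence.

**Tail bound.** If the margin is $\delta>0$ and $x_h\ge2\log(1/\delta)$ for all $h\ne i$, then offering $p_i^*$ from that point on costs at most $2N$.

Given a schedule $\sigma^i$ for each model, the *scheduled LRT policy* works as follows. It lists every entry of every schedule twice in succession. At each time it finds a model of maximum likelihood and offers the next unused entry on that model's list. The constant schedules $\sigma^i_t=p_i^*$ give the LRT policy of [1].

**Theorem 2.** *Let $K=\lceil1/(\kappa(1-\kappa))\rceil$. For every family, every $T\le\infty$ and every price set $A$,*
$$\frac{V(A)}{4KN^2}\le R(A)\le2N\,V(A).$$

*Proof.* Let $\Lambda_i(t)$ be the likelihood of the first $t$ observations under model $i$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $b$ with probability at most $1/b$.

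For the upper bound, run the scheduled LRT policy under model $h$. Two Bernoulli laws whose means differ by $d$ have Hellinger affinity at most $\sqrt{1-d^2}\le e^{-d^2/2}$. Hence
$$\sqrt{\Lambda_i(t)/\Lambda_h(t)}\,\exp\Big(\tfrac12\sum_{s\le t}d_{ih}(p_s)^2\Big)$$
is a supermartingale.

When a copy of $\sigma^i_t$ is about to be offered, $\Lambda_i\ge\Lambda_h$, and both copies of every earlier entry have been offered. The supermartingale is then at least $e^{x_h(t)}$, with $x_h$ computed along $\sigma^i$. Each copy is therefore offered with probability at most $e^{-x_h(t)}$. Summing gives $\sum_h\Delta_h\le2\sum_iJ_i(\sigma^i)$.

For the lower bound, fix a policy with prices in $A$ and a model $i$. Compute $x_h(t)$ along the realized prices. Under model $i$, one observation multiplies $\Lambda_i/\Lambda_h$ by a factor with conditional mean
$$1+\frac{d_{ih}^2}{\rho_h(1-\rho_h)}\le e^{Kd_{ih}^2}.$$
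By Ville's inequality and a union bound, with probability at least $1/2$ under model $i$,
$$\frac{\Lambda_h(t-1)}{\Lambda_i(t-1)}\ge\frac{e^{-Kx_h(t)}}{2N}\qquad\text{for all }h,t.$$
Call this event $E$. A change of measure yields
$$\sum_h\Delta_h\ge\frac1{2N}\,\mathbb E_i\Big[\mathbf 1_E\sum_t\sum_he^{-Kx_h(t)}g_h(p_t)\Big].$$
Repeating each realized price $K$ times gives a schedule whose cost is at most $K$ times the double sum. The double sum is thus always at least $V_i(A)/K$. Hence $\sum_h\Delta_h\ge V_i(A)/(4KN)$. ∎

## IV. The Lower Bounds

In this section we set $\delta=1/H$, so that $T\ge\delta^{-2}$. A family with this margin also has every smaller margin.

### A. Demand Curves from Loss Vectors

Take $M$ vectors in $[0,1]^N$ such that each coordinate vanishes in exactly one of them. Divide $[1/2,1]$ into $M$ equal cells, one for each vector, and put $\gamma=1/(20M)$. On each cell let $\theta(p)$ be the tent function equal to $1$ at the midpoint and $0$ at the ends. On the cell of the vector $v$, define
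$$g_i(p)=\gamma\big(1-\theta(p)+\theta(p)v_i\big),\qquad\rho_i(p)=\frac{1/3-g_i(p)}p.$$
We have $0\le g_i\le1/20$ and $|g_i'|\le1/5$. So $\rho_i$ is continuous and decreasing, takes values in $[1/4,2/3]$, and has a unique optimal price. Its loss function is $g_i$. On the cell of $v$,
$$g_i\ge\gamma v_i,\qquad\gamma\theta|v_i-v_h|\le d_{ih}\le2\gamma|v_i-v_h|.\tag{2}$$
To *offer $v$* means to offer the midpoint of its cell, where $g_i=\gamma v_i$.

### B. The Hard Family

Choose an integer $n\ge0$ and reals $\lambda,y_1,\alpha$ with
$$\lambda\ge2,\qquad y_1\ge\log L,\qquad y_1\lambda^n=L/2,\qquad1/y_1\le\alpha\le1/2.\tag{3}$$
Put $y_s=y_1\lambda^{s-1}$ and $\varepsilon_s=e^{-y_s}$ for $1\le s\le n+1$. Then $\sqrt\delta=\varepsilon_{n+1}\le\varepsilon_s\le1/L$, and $\alpha\lambda^{-s}\ge1/L$ for $s\le n$. We use three kinds of vectors.

- **Optimal vectors** $o^i$, one for each model, with $o^i_h=(2\delta/\gamma)\,((h-i)\bmod N)$.
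- **Base vectors** $z^i$, one for each model, with $z^i_i=\alpha$ and all other coordinates equal to $1$.
- **Level vectors** $v^{ijs}$, for $i\ne j$ and $1\le s\le n$, with
$$v^{ijs}_h=\alpha\lambda^{-s}\varepsilon_s^2+\begin{cases}0,&h=i,\\ \varepsilon_s,&h=j,\\ (h+1)\varepsilon_s/L,&\text{otherwise.}\end{cases}$$

Since $n\le\log_2L$, we have $1/\gamma\le C\log L$. Two different coordinates of a level-$s$ vector differ by between $\varepsilon_s/L$ and $\varepsilon_s$. Those of an optimal vector differ by at most $\varepsilon_{n+1}$. In both cases they differ by at least $2\delta/\gamma$.

If $g_i(p)\le\delta$, then $p$ is not in a base cell and $\theta(p)\ge1/2$. By (2), the family therefore has margin $\delta$. Also, $g_i+g_j\ge\delta$ at every price when $i\ne j$.

**Theorem 3.** *For this family, $1+R_*\le C(n+1)\alpha y_1/\gamma$. Moreover, every price set $A$ satisfies the following.*

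*(a) If $A$ misses two base cells, then $R(A)\ge cL/\gamma$. If also $n=0$, then $R(A)\ge c/\delta$.*

*(b) If $A$ misses a base cell, then $R(A)\ge cy_1/\gamma$.*

*(c) Fix $i\ne j$. Let $s^-$ be the largest $s'\le s$ such that $A$ meets the cell of $v^{ijs'}$, or $0$ if there is none. Then*
$$R(A)\ge\frac{c\,\alpha y_1}\gamma\sum_{s=1}^n\lambda^{s-s^-}.$$

*Proof.* By Theorem 2 it suffices to bound the costs of schedules.

*The upper bound.* Fix $i$. First offer $z^i$ for $\lceil16y_1/\gamma^2\rceil$ steps. Here $d_{ih}\ge\gamma/2$, so afterwards $x_h\ge4y_1$ for all $h\ne i$. The term $h=i$ of the cost is at most $17\alpha y_1/\gamma$. Each other term is at most $8/\gamma\le 8\alpha y_1/\gamma$, by (1).

In stage $s=1,\dots,n$, offer each $v^{ijs}$ with $j\ne i$ for $\lceil4y_{s+1}/(\gamma\varepsilon_s)^2\rceil$ steps. For all $h\ne i$, the stage begins with $x_h\ge4y_s$ and ends with $x_h\ge4y_{s+1}$. Each step costs at most
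$$\gamma\big(\alpha\lambda^{-s}\varepsilon_s^2+N\varepsilon_s^4\big)\le(N+1)\gamma\alpha\lambda^{-s}\varepsilon_s^2.$$
So the stage costs at most $C\alpha y_1/\gamma$. At the end $x_h\ge2L$, and the tail bound applies.

*A general lower estimate.* Fix $i\ne j$ and a schedule for model $i$ with entries in $A$. Let $I_1=[0,1)$, and let $I_\beta=[\beta/2,\beta)$ for $4\le\beta\le L/4$. For these values of $\beta$ define
$$\phi_\beta(v)=\frac{v_i+e^{-\beta}v_j}{(v_i-v_j)^2}\ \ge\ \frac{e^{-\beta}}{|v_i-v_j|},\tag{4}$$
with value $\infty$ if $v_i=v_j$. Suppose that $\phi_\beta\ge\phi$ on every cell met by $A$.

By (2), an entry with $x_j(t)\in I_\beta$ costs at least $\phi\, d_{ij}^2/(4\gamma)$. The increments of $x_j$ are at most $1$. So if $x_j$ reaches $\beta$, these entries carry information at least $\beta/4$, and their total cost is at least
$$\beta\phi/(16\gamma).\tag{5}$$
Such costs add over disjoint intervals.

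If $x_j$ never reaches $\beta$, the schedule costs at least $Te^{-\beta}\delta\ge e^{-\beta}/\delta$. This equals $1/(e\delta)$ for $\beta=1$ and is always at least $H^{3/4}$. It then implies each bound claimed, so we may use (5).

*(a)* Suppose $A$ misses the cells of $z^i$ and $z^j$, and take $\beta=1$. The other base vectors have $v_i=v_j$. All remaining vectors have $|v_i-v_j|\le1/L$, and $|v_i-v_j|\le2N\delta/\gamma$ if $n=0$. Apply (4) and (5).

*(b)* Suppose $A$ misses the cell of $z^i$. Take any $j\ne i$ and $\beta=y_1/2$. The other base vectors have $v_i=1$, and all remaining vectors have $|v_i-v_j|\le\varepsilon_1$. In both cases $\phi_\beta\ge1$.

*(c)* For each $s$ take $\beta=y_{s+1}/2$. The intervals $I_\beta$ are disjoint. Every cell met by $A$ falls under one of the following cases.

- A base vector has $\phi_\beta\ge\alpha$.
- An optimal vector, or a vector of level above $s$, has $|v_i-v_j|\le\varepsilon_{s+1}$. So $\phi_\beta\ge1$ by (4).
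- A vector $v^{ijs'}$ with $s'\le s^-$ has $\phi_\beta\ge\alpha\lambda^{-s'}$.
- A vector $v^{ij's'}$ with $j'\ne j$ has $|v_i-v_j|\le N\varepsilon_{s'}/L$. So $\phi_\beta\ge\alpha\lambda^{-s'}L^2/N^2\ge1$.
- A vector $v^{i'j's'}$ with $i'\ne i$ has $v_i\ge\varepsilon_{s'}/L$. So $\phi_\beta\ge1/(L\varepsilon_{s'})\ge1$.

Thus (5) applies with $\phi=\alpha\lambda^{-s^-}$. Summing over $s$ proves (c). ∎

### C. Proof of the Lower Bounds in Theorem 1

The prices in $P^*$ lie in the optimal cells. Hence $A=P^*\cup X$ meets at most $k$ of the $N+nN(N-1)$ base and level cells. If it misses a level cell, Theorem 3(c) gives $R(A)\ge c\lambda\alpha y_1/\gamma$.

**Case $k\le N-2$.** Take $n=0$, $\lambda=2$ and $y_1=1/\alpha=L/2$. Then $1+R_*\le C$. Two base cells are missed, so $R_k\ge cH$.

**Case $k=k_m$.** Take $n=m-1$ and $y_1=\lambda=1/\alpha=(L/2)^{1/m}$. Then $1+R_*\le Cm/\gamma$. There are $k+1$ base and level cells, so one is missed. Whichever kind it is, $R_k\ge c\lambda/\gamma$.

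**Case $k=k_{m+1}-1$.** Take $n=m$, $y_1=\log L$, $\alpha=1/2$ and $\lambda=(L/(2\log L))^{1/m}$. Then $1+R_*\le Cmy_1/\gamma$. There are $k+2$ base and level cells, so $A$ misses a level cell or two base cells. Since $L\ge\lambda y_1$, both possibilities give $R_k\ge c\lambda y_1/\gamma$.

**Case $k=o(\log L)$.** Take $y_1=\log L$, $\alpha=1/2$ and $n=\lfloor\log_2(L/(2\log L))\rfloor$, with $\lambda$ given by (3). Fix any $i\ne j$. The indices $1,\dots,n$ split into $k+1$ runs, possibly empty, on which $s^-$ is constant. A run of length $b$ contributes at least $2^b-1$ to the sum in Theorem 3(c). By convexity,
$$G_k\ge c\,\frac{k+1}{n+1}\big(2^{n/(k+1)}-1\big)\to\infty.\qquad∎$$

## V. Matching Upper Bounds

We first bound the regret attainable without exploration prices.

**Theorem 4.** *Every family with margin $\delta$ has $V(P^*)\le CH$.*

*Proof.* Fix $i$. For a schedule in $P^*$ and $h\ne i$,
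$$\sum_{t\ge t_0}e^{-x_h(t)}\le2H^2e^{-x_h(t_0)}.\tag{6}$$
This is immediate if $H=\sqrt T$, and follows from (1) if $H=1/\delta$.

Let $D_h=r_h(p_h^*)-r_i(p_i^*)$. For each $h$ with $D_h>1/H$, put $b_h=d_{ih}(p_h^*)$, so that $b_h\ge D_h+g_i(p_h^*)$. In decreasing order of $b_h$, offer $p_h^*$ in a block of $n_h=\lceil b_h^{-2}\log(Hb_h)\rceil$ steps. Note that $b_hn_h\le2H$. After these blocks, offer $p_i^*$.

We have $g_h\le g_i+d_{ih}+D_h$, and we bound the three contributions to the cost.

- The $g_i$ terms total at most $2N^2H$.
- For each $h$, the $d_{ih}$ terms total at most $2H$, by (1), (6) and Cauchy–Schwarz.
- If $D_h\le1/H$, the $D_h$ terms total at most $2H$, by (6). Otherwise $D_h\le b_f$ for every block $f$ up to and including block $h$, so these blocks contribute at most $2NH$. After block $h$ we have $e^{-x_h}\le1/(Hb_h)$, and (6) bounds the rest by $2H$. ∎

The next theorem extracts a few prices from nearly optimal schedules. It needs no margin, and its proof is in the Appendix.

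**Theorem 5.** *Let $T<\infty$ and $W=1+V([l,u])$. Let $n\ge0$, $\lambda\ge2$, $y_1\ge100N$ and $y_s=y_1\lambda^{s-1}$, with $y_{n+1}\ge\log T$.*

*(a) Some $X$ with $|X|\le N-1+nN(N-1)$ has $V(P^*\cup X)\le C(y_1+\lambda)W$.*

*(b) If $n\ge1$, some $X$ with $|X|\le N-2+nN(N-1)$ has $V(P^*\cup X)\le C(e^{y_1}+\lambda)W$.*

*Proof of the upper bounds in Theorem 1.* Part 1 follows from Theorems 2 and 4.

For the rest, apply Theorem 5 at the horizon $T'=\min\{T,\lceil H^3\rceil\}$. Then $\log T'\le4L$ and $W\le C(1+R_*)\le CH$.

- For $k=k_m$, use (a) with $n=m-1$, $\lambda=\max\{2,L^{1/m}\}$ and $y_1=100N\lambda$. The resulting factor is $CL^{1/m}$, with $C$ independent of $m$. The choice $m=\lfloor\log L\rfloor$ gives part 3.
- For $k=k_{m+1}-1$, use (b) with $n=m$, $y_1=(\log L)/(2m)$ and $\lambda=(4L/y_1)^{1/m}$. For large $H$ we have $e^{y_1}\le\lambda$, so the factor is $C\lambda$.

If $T>T'$, we must extend the schedules. In this case $\delta=1/H$, and each schedule costs at most $CLH\le H^{3/2}$. So at most $H^{5/2}$ entries of the schedule for model $i$ have $g_i>\delta$. Every other entry has $d_{ih}\ge\delta$ for all $h\ne i$. Hence $x_h(T'+1)\ge H-\sqrt H\ge2L$, and the tail bound extends the schedule at cost at most $2N$. Theorem 2 converts these costs into regret. ∎

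## VI. Examples

In both examples $T=\infty$, $\delta$ is small, and $L=\log(1/\delta)$.

### A. Chernoff Prices Can Lose a Factor of Order $1/\delta$

Apply Section IV-A to the $N$ vectors $o^i_h=(20N\delta/\gamma)((h-i)\bmod N)$ and the vector $z=(\delta^3/\gamma)(1,\dots,1)$. Then add $h\delta/p$ to $\rho_h$. The losses are unchanged, and the curves remain decreasing with values in $[1/4,3/4]$.

For $j\ne h$ we have $\delta\le d_{jh}\le2N\delta$ on the cell of $z$. On the other cells, $(20\theta-1)N\delta\le d_{jh}\le C\delta$. So the family has margin $\delta$. Offering $z$ for $\lceil2L/\delta^2\rceil$ steps and then $p_i^*$ has bounded cost, so $R_1\le C$.

For means in $[1/4,3/4]$ that differ by $d$, the Chernoff distance lies between $d^2/2$ and $6d^2$. These bounds come from the Hellinger affinity and the $\chi^2$ divergence. The distance is therefore at most $24N^2\delta^2$ on the cell of $z$, and at least $180N^2\delta^2$ at the other midpoints. No Chernoff price lies in the cell of $z$.

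Outside that cell, $g_0+g_1\ge\delta$ and $d_{01}\le C\delta$. Each of the first $\lfloor\delta^{-2}\rfloor$ entries of a schedule for model $0$ that avoids the cell thus costs at least $c\delta$. By Theorem 2, every policy confined to the optimal prices and the $\binom N2$ Chernoff prices has regret at least $c/\delta$ under some model. This includes XLRT and EXLRT with any thresholds.

### B. An Exponential Gap with Concave Revenue

Let $N=2$ and $z=1-p\in[0,1/2]$. Take
$$r_0=\frac13+\delta+\frac z{20},\qquad r_1=\frac13-\frac{z^2}{20\log(e/z)}.$$
Both revenues are concave, and both demand curves are decreasing. The optimal prices are $p_0^*=1/2$ and $p_1^*=1$, and $\delta+z/20\le d_{01}\le2(\delta+z)$. We claim that, for each fixed $k$,
$$R_*\le C\log L,\qquad R_k\ge cL^{1/(k+1)}.$$

For model $0$, the constant schedule $p_0^*$ has bounded cost by (1). For model $1$, offer $z_s=\exp(-2^s)$ for $\lceil2400\cdot2^s/z_s^2\rceil$ steps, for $s=0,\dots,\lceil\log_2L\rceil$. Stage $0$ has bounded length. Stage $s\ge1$ begins with $x_0\ge3\cdot2^s$, so each of its steps costs at most $2^{-s}z_s^2+z_s^3\le2^{1-s}z_s^2$. Every stage thus has bounded cost, and the tail bound finishes the schedule.

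Now fix $k$ exploration prices. Among the $k+1$ intervals $[L^{j/(k+1)},L^{(j+1)/(k+1)})$, $0\le j\le k$, there is one, say $[b,y)$, that contains $\log(1/z)$ for no available price. Consider a schedule for model $1$ while $x_0<y$.

- If $z\le e^{-y}$, then $d_{01}\le4e^{-y}$. The step costs at least $ce^{-y}\ge c\,d_{01}^2$.
- If $z>e^{-b}$, then $d_{01}\le4z$. The step costs at least $g_1\ge c\,d_{01}^2/b$.

Since $g_0+g_1$ is bounded away from zero, a schedule of finite cost must reach $x_0\ge y$. Its cost is at least $cy/b=cL^{1/(k+1)}$. Theorem 2 gives both claims.

## VII. Conclusion

With $N$ candidate demand curves, exactly $N-1$ exploration prices are needed to come within a logarithmic factor of the optimal regret. No fixed number brings the factor down to a constant.

For $N\ge3$ and $k$ strictly between $k_m$ and $k_{m+1}-1$, our bounds differ by a factor $(\log\log H)^{1/m}$. We have not optimized the dependence of the constants on $N$, and we have not addressed the cost of computing the prices.

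## Appendix: Proof of Theorem 5

For each model $a$, fix a schedule $\sigma^a$ with $J_a(\sigma^a)\le W$, and write $x^a_h$ for its information. Define
$$w^a_t=\sum_he^{-x^a_h(t)}\big[g_h(\sigma^a_t)+Wd_{ah}(\sigma^a_t)^2\big].$$
By (1), $\sum_tw^a_t\le2NW$.

**Level prices.** For $h\ne a$ and $1\le s\le n$, call the triple $(a,h,s)$ *active* if $x^a_h(T+1)\ge y_s$. For an active triple, consider the times with $y_s/2\le x^a_h(t)<y_s$. They carry information at least $y_s/4$ against $h$. Let $W_{ahs}$ be the sum of $w^a_t$ over these times. By averaging, one of them, $t=t(a,h,s)$, has $d_{ah}(\sigma^a_t)>0$ and
$$w^a_t\le\frac{4W_{ahs}}{y_s}\,d_{ah}(\sigma^a_t)^2.\tag{7}$$
Put $q_{ahs}=\sigma^a_t$. The sets of times for different $s$ are disjoint, so $\sum_sW_{ahs}\le2NW$.

**Tree prices.** We build a binary tree of sets of models, with the full set at the root. At each node $S$, choose a representative $a\in S$.

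Suppose that $\max_{h\in S}x^a_h$ reaches $1$. Let $\tau\le T+1$ be the first time it does so, and let $h$ attain the maximum then. By averaging, some $t_S<\tau$ has
$$d_S:=d_{ah}(\sigma^a_{t_S})>0,\qquad w^a_{t_S}\le2NWd_S^2.\tag{8}$$
Put $q_S=\sigma^a_{t_S}$. The numbers $\rho_j(q_S)$, $j\in S$, span an interval of length at least $d_S$. Cut them at their largest gap. This splits $S$ into two children, and models in different children differ at $q_S$ by at least $d_S/N$.

Otherwise $S$ is a leaf. Call it *complete* if $S=\{a\}$ and every triple $(a,h,s)$ is active. In that case put $t_S=T+1$ and $q_S=p_a^*$. For any other leaf, let $t_S$ minimize $w^a_t$ and put $q_S=\sigma^a_{t_S}$. Then $w^a_{t_S}\le2NW/T$.

At every node,
$$x^a_f(t)<1\qquad\text{for all }f\in S,\ t\le t_S.\tag{9}$$

**Counting.** Let $X$ consist of the selected prices outside $P^*$. Suppose there are $\ell$ leaves, of which $\ell'$ are not singletons. The internal nodes and the non-singleton leaves contribute at most $\ell-1+\ell'\le N-1$ prices. Each active triple contributes one price. The price of an incomplete singleton $\{a\}$ can be charged to an inactive triple $(a,h,s)$. Hence $|X|\le N-1+nN(N-1)$.

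**The new schedule.** Fix a model $i$. Its schedule has one phase for each node on the path from the root to the leaf containing $i$. The phase of a node $S$ with representative $a$ has two parts.

1. Take the active triples $(a,h,s)$ with $h\notin S$ and $t(a,h,s)<t_S$, in increasing order of $t(a,h,s)$. For each, offer $q_{ahs}$ in a block of $\lceil4y_{s+1}/d_{ah}(q_{ahs})^2\rceil$ steps.
2. If $S$ is internal, offer $q_S$ in a block of $\lceil N^2y_1/d_S^2\rceil$ steps. If $S$ is a leaf, offer $q_S$ for all remaining steps.

Write $\tilde x_h$ for the information of this schedule. By the blocks in part 2 of the earlier phases,
$$\tilde x_h\ge y_1\quad\text{for all }h\notin S\text{ when the phase of }S\text{ begins.}\tag{10}$$

The block of $(a,h,s)$ raises $\tilde x_h$ by at least $y_{s+1}$. To see this, let $t=t(a,h,s)$ and $q=q_{ahs}$. Since $i\in S$, (9) and (7) give
$$e^{-1}Wd_{ai}(q)^2\le w^a_t\le\frac{8NW}{100N}\,d_{ah}(q)^2.$$
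Thus $d_{ai}(q)\le d_{ah}(q)/2$, and so $d_{ih}(q)\ge d_{ah}(q)/2$, as required.

Next, consider a block in the phase of $S$ whose price was selected at time $t\le T$. We claim that, when this block begins,
$$\tilde x_f\ge\min\{x^a_f(t),\,y_{n+1}\}-1\qquad\text{for every }f.\tag{11}$$
For $f\in S$ this follows from (9). For $f\notin S$ it follows from (10) if $n=0$ or $x^a_f(t)<y_1$. Otherwise, let $s\le n$ be largest with $y_s\le x^a_f(t)$. Then $(a,f,s)$ is active and $t(a,f,s)<t$. Its block has already been played, so $\tilde x_f\ge y_{s+1}$. This proves (11).

**Its cost.** By (11) and $y_{n+1}\ge\log T$, each step of such a block costs at most $e\,w^a_t+eN/T$. The terms $eN/T$ total at most $eN$. The other terms are bounded as follows.

- The block of $(a,h,s)$ contributes at most $20e\lambda W_{ahs}$, by (7). These blocks total at most $40eN^2\lambda W$ in each phase.
- The last block of an internal node contributes at most $4eN^3y_1W$, by (8).
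- The last block of an incomplete leaf contributes at most $2eNW$.

The last block of a complete leaf begins with $\tilde x_h\ge y_{n+1}$ for all $h\ne i$. This holds by the level-$n$ blocks, or by (10) if $n=0$. The block offers $p_i^*$ and so costs at most $N$. There are at most $N$ phases, and (a) follows.

**Saving one price.** Let $n\ge1$, and let $a$ represent the root.

Suppose no triple $(a,h,1)$ is active. Then $x^a_h<y_1$ throughout, for every $h$. At a time minimizing $w^a_t$, we have $\sum_hg_h(\sigma^a_t)\le2Ne^{y_1}W/T$. Offering this one price at every step proves (b).

Otherwise, take the active triple $(a,h,1)$ with the earliest time $t=t(a,h,1)$. Then $x^a_f(t)<y_1$ for all $f$, since otherwise $t(a,f,1)<t$. At the root use $q_S=q_{ah1}$ and $d_S=d_{ah}(q_S)$, and build the rest of the tree as before. The root now needs no price of its own.

The root phase is a single block. By (7), it costs at most
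$$\lceil N^2y_1/d_S^2\rceil\,e^{y_1}w^a_t\le16N^3e^{y_1}W.$$
The later phases depend on this block only through (10), which still holds. This proves (b). ∎
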